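# The number of Erlang or beta components needed to simulate truncated gamma distributions

Claude

*Autonomous unpublished manuscript*

We study accept–reject algorithms for truncated gamma distributions whose instrumental distribution is a finite mixture. For left truncation and shape $a\ge1$, Philippe (1997) obtained a minimum acceptance probability of $e/4$ with $\lfloor a\rfloor$ Erlang components shifted to the truncation point. We show that the best minimum acceptance probability attainable with $n$ such components, over all shapes $a\ge1$, rates and truncation points, is
$$1-\exp\{-(\pi+o(1))\sqrt{2n}\}.$$
For each non-integer $a>1$, we also determine how the leading term of the optimal number of components depends on the truncation. A simple algorithm with at most one component more than Philippe's already has acceptance probability above $0.885$. For right truncation and beta components $\mathscr Be(a+j,k)$ with $j,k$ integers, the number of components needed for acceptance probability $1-\varepsilon$ has exact order $\log(1/\varepsilon)$ in the worst case over all parameters.

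*Keywords:* accept–reject algorithm, minimum acceptance probability, Erlang mixture, beta mixture, rule of signs

## 1. Introduction

Truncated gamma distributions arise as conditional distributions in models with censoring or order constraints (Gelfand *et al.*, 1992). Within a Gibbs sampler their parameters are random, so a generator should come with a guarantee that holds uniformly in these parameters. Most generators rest on the following classical result (see Devroye, 1986).

**Lemma 1.1** Let $0\le h\le H$ have finite positive integrals, and let $f$ and $g$ be the densities proportional to $h$ and $H$. The algorithm

1. `Generate` $y\sim g$ `and` $u\sim\mathscr U_{[0,1]}$.
2. `If` $uH(y)\le h(y)$ `return` $y$; `otherwise go to 1.` $\qquad[B_0]$

has output density $f$ and acceptance probability $P=\int h/\int H$.

We call $H$ an envelope. Since $g\ge Pf$, we also have
$$\int|f-g|\le2(1-P).\tag{1}$$

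For the left truncated gamma distribution, Dagpunar (1978) and Devroye (1986) take for $g$ a shifted exponential density. Philippe (1997) takes a mixture of $\lfloor a\rfloor$ shifted Erlang densities, that is, gamma densities with integer shape, and proves that $P\ge e/4$ for $a\ge1$. For right truncation she uses a beta mixture whose length grows linearly with the rate. Later work includes Chung (1998), Damien and Walker (2001), Devroye (2021) and Kurose (2024). To our knowledge, the best acceptance probability attainable with a given number of components has not been determined in either case.

Section 2 treats right truncation, where the length of the mixture can be made independent of the parameters. Section 3 treats left truncation and contains the main result, Theorem 3.6, which replaces $e/4$ by a bound tending to one at the optimal rate for Erlang mixtures. Section 4 compares these results with other methods. The proofs are collected in the Appendix.

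Throughout, $\varepsilon$ is the admissible rejection probability and $L=\log(1/\varepsilon)\ge2$. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless otherwise stated.

## 2. Right truncated gamma distributions

After a change of scale, the right truncated distribution has density proportional to $x^{a-1}e^{-bx}$ on $(0,1)$, with $a,b>0$. We allow the components
$$\mathscr Be(a+j,k),\qquad j\in\mathbb Z,\quad a+j>0,\quad k\in\mathbb N^*.$$
Let $N^-(a,b,\varepsilon)$ be the smallest number of such components in a mixture with acceptance probability at least $1-\varepsilon$. Philippe's mixture has $j=0$ and $k=1,\dots,n$, and her choice of $n$ is asymptotic to $b$ when $b$ is large.

**Proposition 2.1** There is an absolute constant $C$ such that
$$\Big\lfloor\frac L{2\pi}\Big\rfloor\le\sup_{a>0,\,b>0}N^-(a,b,\varepsilon)\le CL.$$

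When $a$ and $b$ are both $O(L)$, Philippe's mixture is used unchanged. When only $b$ is large, we keep $j=0$ and let $k$ run through an arithmetic progression with step of order $\sqrt{b/L}$. When $a$ is large, the first parameter of the beta components is modified as well.

## 3. Left truncated gamma distributions

Let $\mathscr{TG}^+(a,b)$ have density proportional to $x^{a-1}e^{-bx}$ on $(1,\infty)$. Other truncation points reduce to this one by scaling. If $X\sim\mathscr{TG}^+(a,b)$, then $Y=b(X-1)$ has density proportional to
$$h(y)=(b+y)^\alpha e^{-y},\qquad y>0,\quad\alpha=a-1.\tag{2}$$
We consider for $Y$ the instrumental distributions
$$\sum_{i=1}^nw_i\,\mathscr Ga(k_i,\beta_i),\qquad k_i\in\mathbb N^*,\quad\beta_i>0.\tag{3}$$
The weights, shapes and rates may depend on $(a,b)$ in any way, and the shapes need not be bounded. This class contains the left truncated algorithms of Dagpunar (1978), Devroye (1986) and Philippe (1997) mentioned above. Let $N^+(a,b,\varepsilon)$ be the smallest $n$ for which some mixture (3) has acceptance probability at least $1-\varepsilon$.

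### 3.1. *One additional component*

For an integer $k\ge1$, the binomial formula shows that $\mathscr{TG}^+(k,b)$ is a mixture of the distributions $1+\mathscr Ga(j,b)$, $1\le j\le k$, with weights proportional to $b^{k-j}/(k-j)!$ (Philippe, 1997, Proposition 3.1). Its mean is
$$\mu=\frac kb\,\frac{\sum_{j\le k}b^j/j!}{\sum_{j<k}b^j/j!}.$$
Take $k=\lfloor a\rfloor$ and $\nu=a-k$. The tangent inequality $(x/\mu)^\nu\le1-\nu+\nu x/\mu$ gives the following algorithm, a truncated version of the method of Wallace (1974).

1. `With probability` $\nu$ `generate` $x\sim\mathscr{TG}^+(k+1,b)$; `otherwise generate` $x\sim\mathscr{TG}^+(k,b)$.
2. `Generate` $u\sim\mathscr U_{[0,1]}$. $\qquad[B_1]$
3. `If` $u(1-\nu+\nu x/\mu)\le(x/\mu)^\nu$ `return` $x$; `otherwise go to 1.`

**Proposition 3.1** For $a\ge1$ and $b>0$, the algorithm $[B_1]$ generates $\mathscr{TG}^+(a,b)$ from a mixture (3) with at most $\lfloor a\rfloor+1$ components. Its acceptance probability is at least
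$$\max\Big\{\Gamma(1+\nu),\ 1-\frac1{4\lfloor a\rfloor}\Big\}>0.885.$$

### 3.2. *An arbitrary number of components*

We now let the rates vary. For a non-integer $a>1$, put $m=\lceil\alpha\rceil$ and $\delta=m-\alpha\in(0,1)$. The following identity takes the place of the binomial formula. All its terms are positive.

**Lemma 3.2** If $\tau\sim\mathscr Be(1-\delta,m)$, then for $b,y>0$,
$$(b+y)^\alpha=\sum_{i=0}^{m-1}\binom\alpha ib^{\alpha-i}y^i+y^m\,\mathbb E\big[(y+b/\tau)^{-\delta}\big].$$

An approximation of $x^{-\delta}$ by a positive sum of exponentials therefore gives an Erlang mixture with one component for each exponential. Such sums are a classical subject (Braess and Hackbusch, 2005; Beylkin and Monzón, 2010). We borrow the tapered spacing of nodes used in rational approximation (Trefethen *et al.*, 2021; Herremans *et al.*, 2023). For $S\ge4$, define
$$s_j=S-\pi\sqrt{2j/a},\qquad\beta_j=e^{s_j},\qquad A_j=\frac{\pi\beta_j^\delta}{\Gamma(\delta)\sqrt{2aj}},\qquad T(x)=\sum_{j\ge1}A_je^{-\beta_jx}.$$

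**Lemma 3.3** For non-integer $a>1$, $S\ge4$ and $0<y\le x$,
$$y^m\,|T(x)-x^{-\delta}|\le(aS)^{Ca}e^{-aS}\Big(y^m+\frac1{y+e^{-S}}\Big).$$

We take $S$ slightly larger than $L/a$. About $aS^2/(2\pi^2)$ nodes then satisfy $\beta_j>1$, and those much larger than $1/b$ can be discarded. The nodes $\beta_j\le1$ are merged into a short Erlang sum. Shapes larger than a multiple of $L$ need a separate construction (Lemma A.3). To state the result, put $\log_+=\max(\log,0)$ and
$$\theta=\min\Big\{1,\ \frac{a\log_+(1/b)}L\Big\}.$$

**Proposition 3.4** For all $a\ge1$ and $b>0$,
$$N^+(a,b,\varepsilon)\le\theta(2-\theta)\frac{L^2}{2\pi^2a}+CL\log^2L,$$
where $C$ is an absolute constant.

### 3.3. *Optimality*

No other choice of weights, integer shapes and rates improves the leading term.

**Proposition 3.5** For every non-integer $a>1$ there is a constant $C_a$ such that, for all $b>0$,
$$N^+(a,b,\varepsilon)\ge\theta(2-\theta)\frac{L^2}{2\pi^2a}-C_aL^{3/2}\log L.$$

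The proof is an alternation argument in the manner of de la Vallée Poussin. We construct a small, rapidly oscillating perturbation of the target. An accurate mixture must cross it at each oscillation, whereas a rule of signs allows only two crossings per component.

Let $P_n(a,b)$ be the supremum of the acceptance probabilities of the mixtures (3) with at most $n$ components.

**Theorem 3.6** The optimal acceptance probability has the following properties.

(1) For all $a\ge1$, $b>0$ and $n\ge2$,
$$P_n(a,b)\ge1-\exp\{-\pi\sqrt{2n}+C\log^2n\}.$$

(2) For each fixed $a_0\ge1$, as $n\to\infty$,
$$\inf_{a\ge a_0,\ b>0}P_n(a,b)=1-\exp\{-(\pi+o(1))\sqrt{2a_0n}\}.$$

(3) For fixed $a\in(0,1)$ and fixed $n$, $P_n(a,b)\to0$ as $b\to0$.

Part (3) shows that the restriction $a\ge1$ is necessary for Erlang mixtures of bounded length.

## 4. Comparison with other algorithms

For $k\le a<k+1$, the infimum of the acceptance probability of Philippe's algorithm $[A_5]$ is $e(k/(k+1))^{k+1}$. Table 1 compares it with the guarantee for $[B_1]$.

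**Table 1.** *Worst-case acceptance probabilities over $b>0$ and $k\le a<k+1$.*

| $k$ | 1 | 2 | 5 | 10 |
|---|---|---|---|---|
| $[A_5]$, infimum | 0.680 | 0.805 | 0.910 | 0.953 |
| $[B_1]$, lower bound | 0.885 | 0.885 | 0.950 | 0.975 |

Both algorithms use a number of components that grows with $a$. In Theorem 3.6 this number depends only on the required acceptance probability, which can be arbitrarily close to one. Switching to the untruncated gamma distribution for small $b$ does not change the constant in the exponent. Indeed, for $b=\varepsilon^{\theta/a}$ with $\theta<1$, that method rejects with probability of order $\varepsilon^\theta\gg\varepsilon$, while $\theta(2-\theta)$ can be arbitrarily close to one.

Piecewise exponential envelopes (Gilks and Wild, 1992) also reach any acceptance probability below one. With $n$ pieces, however, their rejection probability is of order $n^{-2}$ (Hörmann *et al.*, 2004). The rates obtained here are faster than every power of $n$, uniformly in the parameters. The square root in Theorem 3.6 has the same origin as in the rational approximation of $|x|$ and $x^\alpha$ (Newman, 1964; Stahl, 2003).

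Devroye (2026) gives a generator without rejection for log-concave densities. It requires the normalized density, and hence, in our case, the exact value of an incomplete gamma function. Greaves (2026) avoids the normalizing constant for the untruncated gamma distribution. Our mixtures need no exact value of a special function. Their coefficients are built from one-dimensional integrals and convergent series, and rounding them upwards by a factor at most $1+\varepsilon$ preserves the envelope. The algorithm then remains exact, with rejection probability at most $2\varepsilon$.

Our results concern the number of components, not computing time. Except in Proposition 3.1, we have not evaluated the constants in the upper bounds. The lower bounds apply to the classes defined in Sections 2 and 3. In particular, we do not know the optimal rate for gamma components with arbitrary real shapes.

## Appendix

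Since $N^\pm$ is monotone in $\varepsilon$, it is enough to prove the bounds involving unspecified constants for large $L$. We begin with three lemmas that serve for both truncations. The first adapts an argument of Avendaño (2009).

**Lemma A.1** Let $v(y)=e^y$ or $v(y)=1+y$. Consider a finite sum
$$R(y)=\sum_lp_l\,v(y)^{-\gamma_l}+\sum_{i=1}^nc_i\,y^{k_i}v(y)^{-\beta_i},$$
where the $p_l$ all have the same sign, the $c_i$ are real and the $k_i$ are non-negative integers. The exponents $\gamma_l,\beta_i$ are real in the first case and integers in the second. Then $R$ has at most $2n$ sign changes on $(0,\infty)$. The same holds for pointwise limits of such sums with $n$ fixed.

*Proof.* We may assume $p_l\ge0$. For a power series $\sum r_ky^k$, let $V$ be the number of sign changes in the sequence $(1,r_0,r_1,\dots)$, zeros being ignored. We use three facts.

(a) Multiplication by $1+ty$, $t\ge0$, does not increase $V$. Indeed, inserting $r_k+tr_{k-1}$ between $r_{k-1}$ and $r_k$ creates no sign change, and neither does deleting $r_1,r_2,\dots$ afterwards. Passing to the limit in $(1+ty/N)^N$ gives the same conclusion for $e^{ty}$.

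(b) Adding a non-negative constant does not increase $V$. Either $r_0$ keeps its sign, or the effect on $V$ is that of deleting $r_0$.

(c) Adding any monomial increases $V$ by at most 2.

Order all the terms of $R$ by increasing exponent $\lambda_1\le\dots\le\lambda_J$, and write the $j$th term as $M_jv^{-\lambda_j}$, with $M_j$ a monomial. Set $R_1=M_1$ and $R_{j+1}=v^{\lambda_{j+1}-\lambda_j}R_j+M_{j+1}$. Then $R_J=v^{\lambda_J}R$ is entire and has $V\le2n$. By Descartes' rule for power series (Pólya and Szegő, 1976, Part V), it has at most $2n$ positive zeros unless it vanishes identically. For the last assertion, a strict alternation of the limit at $2n+2$ points would be shared by one of the approximating sums. ∎

**Lemma A.2** Let $\Lambda$ exceed a suitable absolute constant. Let $\Phi$ be analytic on the disc indicated below and real on the real axis.

(i) If $|\Phi'-\Lambda|\le\Lambda/4$ on $|z|\le20$, there is a polynomial $Q$ of degree at most $5\Lambda$, with positive coefficients, such that $|Qe^{-\Phi}-1|\le e^{-\Lambda}$ on $[0,1]$.

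(ii) If $|\Phi''-\Lambda|\le\Lambda/10$ on $|z|\le5$, there is a sum $Q(x)=\sum_jc_je^{jx}$ with $c_j>0$ such that $|Qe^{-\Phi}-1|\le e^{-\Lambda}$ on $[-1,1]$. Here $j$ runs over the integers of $[\Phi'(-3),\Phi'(3)]$, of which there are at most $7\Lambda$.

*Proof.* (i) Write $e^\Phi=\sum p_kz^k$ and $\Phi'=\sum\phi_iz^i$. Then $\phi_0\ge3\Lambda/4$, $|\phi_i|\le20^{-i}\Lambda/4$ for $i\ge1$, and
$$(k+1)p_{k+1}=\sum_{i=0}^k\phi_ip_{k-i}.$$
We claim that $(k+1)p_{k+1}\ge\Lambda p_k/2>0$ for $k\le5\Lambda$. If this holds for all indices below $k$, then $0<p_{k-i}\le10^ip_k$. The terms with $i\ge1$ thus total at most $\Lambda p_k/4$ in absolute value, and the claim follows by induction.

Let $Q=\sum_{k\le5\Lambda}p_kz^k$. Cauchy's estimate on $|z|=e$ gives $|p_k|\le p_0e^{3.4\Lambda-k}$. The remainder on $[0,1]$ is therefore at most $2p_0e^{-1.6\Lambda}$, while $e^\Phi\ge p_0$ there.

(ii) For real $|\xi|\le3$ and $|t|\le\pi$, Taylor's formula gives
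$$\Phi(\xi+it)=\Phi(\xi)+it\Phi'(\xi)-\tfrac12\Lambda t^2(1+\vartheta),\qquad|\vartheta|\le\tfrac1{10}.\tag{4}$$
Hence $|e^{\Phi(\xi+it)}|\le e^{\Phi(\xi)}$ and $|e^{\Phi(\xi\pm i\pi)}|\le e^{\Phi(\xi)-4\Lambda}$. Define
$$I_j(\xi)=\frac1{2\pi i}\int_{\xi-i\pi}^{\xi+i\pi}e^{\Phi(z)-jz}\,dz,\qquad c_j=I_j(\xi_j),\quad\text{where }\Phi'(\xi_j)=j.$$
The number $c_j$ is real by symmetry. By (4),
$$2\pi c_je^{j\xi_j-\Phi(\xi_j)}\ge\int_{-\pi}^\pi\big(2e^{-\Lambda t^2/2}-e^{-0.45\Lambda t^2}\big)dt\sim\sqrt{2\pi/\Lambda}\,\big(2-0.9^{-1/2}\big),$$
so $c_j>0$ for large $\Lambda$.

Fix $x\in[-1,1]$. Between $\xi_j$ and $x$, convexity gives $\Phi(\xi)-j\xi\le\Phi(x)-jx$. Moving the segment of integration therefore yields $|c_j-I_j(x)|e^{jx}\le Ce^{\Phi(x)-4\Lambda}$. If $j_1$ and $j_2$ are the smallest and largest indices, then
$$\sum_jI_j(x)e^{jx}=\frac1{2\pi i}\int_{x-i\pi}^{x+i\pi}e^{\Phi(z)}\,\frac{e^{j_1(x-z)}-e^{(j_2+1)(x-z)}}{1-e^{x-z}}\,dz.$$
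Indent the path to the right of $x$ and separate the two terms. Keeping the endpoints fixed, push the first path to the left part of the boundary of the rectangle $|\Re z|\le3$, $|\Im z|\le\pi$, and the second to the right part. The first move produces the residue $e^{\Phi(x)}$.

On the new paths $|1-e^{x-z}|\ge1-e^{-2}$. Since $j_1\le\Phi'(-3)+1$, the quantity $\Phi(\xi)-\Phi(x)+j_1(x-\xi)$ is at most $4$ on $[-3,x]$, and at most $4-1.8\Lambda$ at $\xi=-3$. Since $j_2+1\ge\Phi'(3)$, the same bounds hold for the second term on $[x,3]$ and at $\xi=3$. The total relative error is thus $O(e^{-1.8\Lambda}+\Lambda e^{-4\Lambda})$. ∎

**Lemma A.3** There is an absolute constant $C_1$ such that $N^\pm(a,b,\varepsilon)\le CL$ whenever $a\ge C_1L$ and $b>0$.

*Proof.* It suffices to reach a rejection probability $O(Le^{-L})$, since $L$ can then be replaced by $2L$.

*Common notation.* For left truncation we use the variable of (2), and for right truncation the variable $y=-\log x$. In both cases the target is proportional to $h=e^\psi$ on $(0,\infty)$, with $\psi$ concave. We call *term* a positive multiple of $e^{-py}u(y)^k$, where $k\ge0$ is an integer and $u$ and $p$ are as follows.

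| | left | right |
|---|---|---|
| $\psi(y)$, up to a constant | $\alpha\log(b+y)-y$ | $-ay-be^{-y}$ |
| $u(y)$ | $y$ | $1-e^{-y}$ |
| admissible $p$ | $\mathbb R$ | $a+\mathbb Z$ |
| zero $D$ of $\psi'$ | $\alpha-b$ | $\log(b/a)$ |
| $\sigma$ | $\alpha^{1/2}$ | $a^{-1/2}$ |
| $-\sigma^2\psi''(y)$ | $(1+(y-D)/\alpha)^{-2}$ | $e^{D-y}$ |
| $r(y)=\psi''/(\log u)''$ | $\alpha y^2/(b+y)^2$ | $b\,u(y)^2$ |

Terms are log-concave, and an integrable term is a multiple of an allowed component. Normalize $h$ so that $h(y_0)=1$ at its mode $y_0=\max(D,0)$.

We first fix a large constant $C_2$, and then take $C_1$ large in terms of $C_2$. Choose $w\in[5\sigma\sqrt L,6\sigma\sqrt L]$, with $1/w$ an integer in the right case. Both $w/\alpha$ (left) and $w$ (right) are $O(C_1^{-1/2})$. Hence $-\sigma^2\psi''$ is as close to 1 as we wish on the complex disc $|y-D|\le5w$. In particular,
$$\psi(D\pm w)\le\psi(D)-6L.\tag{5}$$

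*Reduction to a local approximation.* We shall find a bounded interval $W\subset[0,\infty)$, a sum $P$ of $O(L)$ terms, and a sum $G$ of at most two terms, such that:

- $h\le e^{-5L}$ outside $W$ and at the non-zero endpoints of $W$, and $|W|\le CL\int h$;
- $|P-h|\le e^{-L}h$ on $W$;
- $\sqrt h\le G$ on $(0,\infty)$, and $\int G\le C|W|$.

Given these, delete from $P$ the terms whose supremum on $W$ is below $e^{-4L}$, and call the rest $P_1$. A remaining term is at most $2e^{-5L}$ at a non-zero endpoint of $W$. By log-concavity, it decays beyond that endpoint at an exponential rate at least $1/|W|$. It is therefore integrable, with mass at most $4e^{-5L}|W|$ outside $W$.

Where $h\ge e^{-2L}$ we have $P_1\ge(1-2e^{-L})h$, and elsewhere $h\le e^{-L}G$. Thus
$$H=\frac{P_1}{1-2e^{-L}}+e^{-L}G$$
is an envelope with $O(L)$ components, and $\int H\le(1+CLe^{-L})\int h$. It remains to construct $W$, $P$ and $G$.

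*Case $D\ge C_2w$.* Take $W=[D-w,D+w]$. The first condition follows from (5) and $\int h\ge c\sigma$.

Put $\kappa=r(D)$. It equals $D^2/\alpha$ in the left case and $4a\sinh^2(D/2)$ in the right case, so $\kappa\ge D^2/\sigma^2\ge25C_2^2L$. Moreover, $r(y)/\kappa=1+O(1/C_2)$ on the disc $|y-D|\le5w$. Let $k=\lceil2\kappa\rceil$ and
$$\Phi(z)=\psi(y)+ay-k\log u(y),\qquad y=D+wz.$$
Then $\Phi''=w^2\psi''(y)(1-k/r(y))$, so Lemma A.2(ii) applies with $\Lambda=w^2/\sigma^2\in[25L,36L]$. Take $P=e^{-ay}u^kQ((y-D)/w)$. Its exponents $p=a-j/w$ are admissible.

To construct $G$, let $k_0=\lfloor\kappa/16\rfloor$, and let $G_0\propto e^{-py}u^{k_0}$, with $p$ real, satisfy $G_0(D)=1$ and $G_0'(D)=0$. The function $\sqrt r$ is increasing and concave and vanishes at 0, so $r\ge\kappa/4$ on $[D/2,\infty)$. On that interval $(\log G_0)''=k_0\psi''/r\ge\psi''/4$, and hence $\sqrt h\le G_0^2$.

We also have $(\log G_0)''\le-c/\sigma^2$ for $|y-D|\le\sigma$. By concavity, $G_0\le Ce^{-c|y-D|/\sigma}$ on $(0,\infty)$. Choose $\rho=0$ in the left case. In the right case, where $\sigma$ is small, choose $\rho\in[0,1)$ with $p+\rho$ admissible. Then $CG_0e^{-\rho(y-D)}$ is a term that dominates $G_0^2$ and has integral $O(\sigma)$.

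Finally, $\psi''\le-\sigma^{-2}$ on $(0,D]$, so $\sqrt h\le e^{-D^2/(16\sigma^2)}$ on $(0,D/2]$. For an admissible $p'\in[1/\sigma,2/\sigma]$, this part is dominated by the term
$$\exp\{D/\sigma-D^2/(16\sigma^2)-p'y\},$$
whose integral is at most $e^4\sigma$. Let $G$ be the sum of these two terms.

*Case $D<C_2w$.* Define $w'>y_0$ by $h(w')=e^{-5L}$ and take $W=[0,w']$. By (5) and concavity, $w'\le(C_2+1)w$. If $D>0$, then $\int h\ge c\sigma$. If $D\le0$, then $h(y)\ge e^{-5Ly/w'}$ on $W$. In both cases $w'\le CL\int h$.

On the complex disc $|y|\le40w'$ we have $|\psi''|\le2/\sigma^2$. This disc contains a point where $|\psi'|\le5L/w'$: take $D$ if $D>0$, and use the mean value theorem otherwise. Since $w'^2\le C\sigma^2L$, it follows that $|\psi'|\le C'L/w'$ on the disc, where $C'\ge1$ depends only on $C_2$.

Put $\Lambda=10C'L$, choose an admissible $p$ with $|pw'-\Lambda|\le1$, and let
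$$\Phi(z)=\psi(y)+py,\qquad u(y)=w'z.$$
For $|z|\le20$ we have $|y|\le40w'$. Also $dy/dz$ equals $w'$ in the left case and $w'/(1-w'z)$ in the right case, where $w'$ is small. So Lemma A.2(i) applies. Since $u(y)\le y$, the sum $P=e^{-py}Q(u(y)/w')$ has the required accuracy on $W$.

By concavity, $h(y)\le e^{-5Ly/w'}$ for $y\ge w'$. We may therefore take $G=e^{2-p'y}$ with an admissible $p'\in[1/w',2/w']$. ∎

*Proof of Proposition 2.1.* For the upper bound, Lemma A.3 allows us to assume $a<C_1L$. Let $C_3$ be a large constant.

Suppose $b\le C_3L$, and take $n=\lceil2b+L\rceil$. A Poisson variable with mean at most $b$ is at least $n$ with probability at most $e^{(e-1)b-n}\le\varepsilon$. Hence
$$(1-\varepsilon)e^{-bx}\le e^{-b}\sum_{k<n}\frac{b^k(1-x)^k}{k!}\le e^{-bx}.$$
Multiplying by $x^{a-1}/(1-\varepsilon)$ gives the required envelope.

Suppose $b>C_3L$, and let $q=\lfloor\sqrt{b/(2L)}\rfloor$. Lemma A.2(ii) applies to $\Phi(z)=b(e^{z/q}-1)$ with $\Lambda=b/q^2\in[2L,3L]$. Setting $1-x=e^{z/q}$, we obtain a positive sum
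$$P(x)=\sum_jc_j(1-x)^{qj}$$
of $O(L)$ terms, all with $qj\ge b/2$. It approximates $e^{-bx}$ with relative error at most $e^{-2L}$ on $[0,x_1]$, where $x_1=1/(2q)$.

Put $\gamma=e^{-bx_1/2}$. For $x\ge x_1$, the inequality $(1-x)/(1-x_1)\le e^{x_1-x}$ shows that $P(x)/2\le\gamma e^{-bx/2}$, and $e^{-bx}$ satisfies the same bound. Moreover, on $[0,1]$,
$$e^{-bx/2}\le G(x):=(1-x)^{\lfloor b/4\rfloor}+e^{-b/4}\le2e^{-bx/5}.$$
Thus $H=x^{a-1}\{P/(1-e^{-2L})+\gamma G\}$ is an envelope. A change of scale gives $\int_0^1x^{a-1}e^{-bx/5}dx\le5^a\int_0^1x^{a-1}e^{-bx}dx$, so the rejection probability is $O(e^{-2L}+5^a\gamma)$. Since $a<C_1L$ and $\gamma\le e^{-L\sqrt{2C_3}/4}$, this is below $\varepsilon$ when $C_3$ and $L$ are large.

For the lower bound, let $n=\lfloor L/(2\pi)\rfloor-1$, which we may assume positive. Take $a=1$ and $b=(2n+2)\pi\le L$. The target is $f(x)=Ke^{-bx}$ with $K>b$. The function
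$$f_*(x)=f(x)+Ke^{-b}\sin(b(1-x))$$
has non-negative coefficients as a power series in $1-x$. On each of the $2n+2$ half-periods of the sine, $\int|f_*-f|>2e^{-b}\ge2\varepsilon$. If a mixture $g$ with $n$ components had acceptance probability at least $1-\varepsilon$, then by (1) the difference $f_*-g$ would change sign at least $2n+1$ times. But with $y=x/(1-x)$ we have $x^j(1-x)^k=y^j(1+y)^{-j-k}$, and Lemma A.1 allows only $2n$ sign changes. ∎

*Proof of Proposition 3.1.* Let $X\sim\mathscr{TG}^+(k,b)$ have density $f_k$. Step 1 has density $(1-\nu+\nu x/\mu)f_k(x)$. By Lemma 1.1, the algorithm is exact and its acceptance probability is $\mathbb E(X/\mu)^\nu$.

We use the crossing argument of Karlin and Novikoff (1963). For $j\in\{1,k\}$, let $g_j$ be the $\mathscr Ga(j,j/\mu)$ density, which has mean $\mu$. The ratio $f_k/g_j$ is log-concave and vanishes on $(0,1)$, so $\{f_k\ge g_j\}$ is an interval of positive length. It is bounded, because otherwise $f_k$ would have a strictly larger mean than $g_j$.

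Let $\ell$ be the affine function equal to $x^\nu$ at the endpoints of this interval. Then $(x^\nu-\ell)(f_k-g_j)\ge0$ and $\int\ell\,(f_k-g_j)=0$. Hence
$$\mathbb E(X/\mu)^\nu\ge\frac{\Gamma(j+\nu)}{\Gamma(j)j^\nu}.$$
For $j=1$ this is $\Gamma(1+\nu)>0.885$. For $j=k$, the inequality of Wendel (1948) bounds it below by $(1+\nu/k)^{\nu-1}\ge1-\nu(1-\nu)/k\ge1-1/(4k)$. ∎

*Proof of Lemma 3.2.* The integral remainder in Taylor's formula is
$$y^m\frac{\Gamma(\alpha+1)}{\Gamma(1-\delta)\Gamma(m)}\int_0^1(1-t)^{m-1}(b+ty)^{-\delta}dt.$$
Factor out $t^{-\delta}$ and note that $\alpha+1=(1-\delta)+m$. ∎

*Proof of Lemma 3.3.* Put
$$G(s)=\exp(\delta s-xe^s),\qquad q(s)=\frac{a(S-s)^2}{2\pi^2},\qquad s_*=S-\frac\pi{\sqrt a}>0.$$
Then $q(s_j)=j$, $q(s_*)=1/2$, and
$$\Gamma(\delta)x^{-\delta}=\int_{\mathbb R}G,\qquad\Gamma(\delta)T(x)=\sum_j\frac{G(s_j)}{|q'(s_j)|}.$$
Let $\eta=1/(aS)$ and $v_0=(1-\eta)\pi/2$. For $s\le s_*$ and $0\le v\le v_0$,
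$$|G(s+iv)|\le\exp(\delta s-\eta xe^s),\qquad|e^{2\pi iq(s+iv)}|=e^{2a(S-s)v/\pi}.$$
At height $v_0$ the last quantity exceeds 2.

On a vertical segment above a point $s\le s_*$ with $q(s)=J+1/2$, $J$ an integer, we have $|e^{2\pi iq}-1|\ge1$. Indeed, $q=(\sqrt{J+1/2}-it)^2$ there, with $t\ge0$. If $t\le1/2$ then $\Re e^{2\pi iq}\le0$, and otherwise $|e^{2\pi iq}|>2$.

Let $\mathcal C$ be the path from $-\infty+iv_0$ to $s_*+iv_0$ and then down to $s_*$. Apply the residue theorem to $G\cot(\pi q)$ between $\mathcal C$ and its mirror image, closing on the left along the segments just described, with $J\to\infty$. Since $\cot(\pi q)=i+2i/(e^{2\pi iq}-1)$, we get
$$\Gamma(\delta)T(x)=\int_{-\infty}^{s_*}G+2\Re\int_{\mathcal C}\frac{G(s)}{e^{2\pi iq(s)}-1}\,ds.$$
Write $B=e^{s_*}$. Using $\Gamma(\delta)\ge1$ and $x\ge y$, we obtain
$$|T(x)-x^{-\delta}|\le4e^{1-aS}\int_{-\infty}^{s_*}e^{(\delta+a-a\eta)s-\eta ye^s}ds+\pi B^\delta e^{-\eta By}+2y^{-\delta}e^{-By/2},\tag{6}$$
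where the last term bounds $\int_{s_*}^\infty G/\Gamma(\delta)$.

Since $0<\alpha<m<a$,
$$K:=\sup_{t>0}\,(t^\alpha+t^m)(1+t)e^{-\eta t}\le(aS)^{Ca}.$$
The part $s<0$ of the integral in (6) is at most 2, which gives the term $y^m$ of the lemma. Multiply the other parts by $y^m(y+e^{-S})$ and use $\delta+a=m+1$. For $0\le s\le s_*$, the integrand becomes at most $K$, as one sees with $t=ye^s$. With $t=By$, the last two terms become at most $CKB^{-a}\le CKe^{\pi a}e^{-aS}$. Adding these bounds proves the lemma. ∎

*Proof of Proposition 3.4.* By Lemma A.3 we may assume $a<C_1L$. If $a$ is an integer, the target is itself a mixture of $a$ components. Otherwise take $S=L/a+C_4\log L$, and let $\zeta=(aS)^{Ca}e^{-aS}$ be the factor in Lemma 3.3. Define
$$E(y)=e^{-y}\Big(1+y^m+e^2\sum_{i=0}^{\lceil S\rceil}e^i\exp(-e^iy)\Big).$$
Then $E(y)\ge e^{-y}\{y^m+1/(y+e^{-S})\}$. This is clear for $y\ge1$, and for $y<1$ it follows from the summand $i=\min\{\lceil S\rceil,\lfloor\log(1/y)\rfloor\}$.

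We have $1\le\int E\le(aS)^{Ca}$ and $aS=O(L\log L)$. In particular, $aS\le L^2$ for large $L$. We can therefore fix $C_4$ so that, for large $L$,
$$\zeta\int E\le\varepsilon/L,\qquad\zeta\ge2e^{-L^2}.$$
Put $\tilde A_j=A_j\,\mathbb Ee^{-\beta_jb/\tau}\le A_je^{-\beta_jb}$ and
$$\tilde h(y)=e^{-y}\Big(\sum_{i<m}\binom\alpha ib^{\alpha-i}y^i+y^m\sum_{j\ge1}\tilde A_je^{-\beta_jy}\Big).$$
Lemmas 3.2 and 3.3, with $x=y+b/\tau$, give $|\tilde h-h|\le\zeta E$. We shorten this sum in two steps.

First delete the nodes with $\beta_j>\max(1,L^2/b)$. By Lemma 3.3, their total contribution is at most
$$e^{-L^2}e^{-y}y^mT(y)\le e^{-L^2}(y^\alpha e^{-y}+\zeta E)\le\zeta E.$$

Next consider the nodes with $\beta_j\le1$. Their coefficients $\tilde A_j$ total at most $eT(1)\le e(1+2\zeta)\le3$. For these nodes,
$$0\le e^{-\beta_jy}-e^{-y}\sum_{i<K}\frac{(1-\beta_j)^iy^i}{i!}\le(2/3)^Ke^{y/2}.$$
Replace each exponential by this truncated expansion. All these nodes then merge into the $K$ components $y^{m+i}e^{-2y}$, $0\le i<K$. The loss is at most $E_1(y)=3(2/3)^Ky^me^{-y/2}$. Since $m\le C_1L$, some $K=O(L\log L)$ gives $\int E_1\le\varepsilon/L$.

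Let $h_1\le\tilde h$ be the resulting finite sum. Then
$$H=h_1+2\zeta E+E_1\ge h,\qquad\int H\le\int h+4\varepsilon/L.$$
As $\int h\ge\Gamma(a)>0.88$, the acceptance probability is at least $1-\varepsilon$.

Apart from $O(L\log L)$ components, $H$ has one component for each $j$ with $0<s_j\le\log_+(L^2/b)$. Since $j=a(S-s_j)^2/(2\pi^2)$, the number of these indices is at most
$$1+\frac a{\pi^2}\int_0^{\log_+(L^2/b)}(S-s)_+\,ds\le\frac1{\pi^2}\int_0^{\log_+(1/b)}(L-as)_+\,ds+O(aS\log L).$$
The main term equals $\theta(2-\theta)L^2/(2\pi^2a)$, and the error is $O(L\log^2L)$. ∎

*Proof of Proposition 3.5.* In this proof the constants may depend on $a$. We may assume $b<1$, since otherwise $\theta=0$. Then $Z=\int h\le C$. Let $f=h/Z$, and let $g$ be a mixture (3) with $n$ components and acceptance probability at least $1-\varepsilon$.

Put $\ell=\sqrt L$. For each integer $i\ge1$ with $(i+1)\ell\le\theta L/a$, let $n_i$ be the number of components whose mean lies in $[e^{-i\ell},e^{-(i-1)\ell})$. We bound $n_i$ from below by working on
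$$I=[y_-,y_+]=\big[L^2e^{-i\ell},\ e^{-(i-1)\ell}/16\big].$$
Note that $b\le y_-$.

*Removal of the other components.* An Erlang variable $Y$ with mean $\mu$ satisfies $\mathbb Ee^{Y/(2\mu)}\le2$. The components with mean below $e^{-i\ell}$ therefore put total mass at most $2e^{-L^2/2}\le\varepsilon$ on $I$.

If $\mathscr Ga(k,\beta)$ has mean at least $16y_+$, then $\beta R\le k/8$ for $R=2y_+$. On the complex disc of radius $R$ about 0, its density is bounded by
$$\frac{(\beta R)^ke^{\beta R}}{R\,(k-1)!}\le\frac kR\Big(\frac{e^{9/8}}8\Big)^k\le\frac1R.$$
By Cauchy's estimate, the weighted sum of all such components differs from its Taylor polynomial with $\lceil2L\rceil$ terms by at most $2^{-2L}\le\varepsilon$ in $L^1(I)$.

Together with (1), this gives a real linear combination $g_i$ of at most $n_i+\lceil2L\rceil$ functions $y^ke^{-\beta y}$, with $k\ge0$ an integer and $\beta\ge0$, such that
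$$\int_I|f-g_i|\le4\varepsilon.\tag{7}$$

*An oscillating perturbation.* The Cauchy–Saalschütz formula (Whittaker and Watson, 1927, §12.21) states that
$$\Gamma(z)=\int_0^\infty t^{z-1}\Big(e^{-t}-\sum_{j<m}\frac{(-t)^j}{j!}\Big)dt,\qquad-m<\Re z<1-m.$$
For $\omega\ge1$ it gives
$$\frac1{\Gamma(-\alpha)}\int_0^\infty\Big(e^{-\beta x}-\sum_{j<m}\frac{(-\beta x)^j}{j!}\Big)\frac{1+\cos(\omega\log\beta)}{\beta^{\alpha+1}}\,d\beta=x^\alpha\{1+\rho\cos(\omega\log x-\varphi)\},\tag{8}$$
where $\rho$ and $\varphi$ are the modulus and argument of $\Gamma(-\alpha+\mathrm i\omega)/\Gamma(-\alpha)$. By Stirling's formula, $\rho\ge c\,\omega^{-\alpha-1/2}e^{-\pi\omega/2}$. Define
$$f_\omega(y)=f(y)\{1+\rho\cos(\omega\log(b+y)-\varphi)\}.$$
Take $x=b+y$ in (8), multiply by $e^{-y}/Z$, and approximate the integral by finite Riemann sums. Because $1+\cos\ge0$, each sum consists of exponentials with coefficients of one sign, plus $e^{-y}$ times a polynomial of degree less than $m$. By Lemma A.1, the number of sign changes of $f_\omega-g_i$ is at most
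$$2(n_i+\lceil2L\rceil+m).\tag{9}$$

*Counting the oscillations.* Choose
$$\omega=\frac2\pi\Big(L-ai\ell-\frac\ell2\Big)\in[\ell/\pi,\,L].$$
In the variable $\log(b+y)$, the interval $I$ has length at least $\ell-\log(32L^2)$. The arcs on which the cosine has absolute value at least $1/2$ have length $2\pi/(3\omega)$, and their signs alternate. On each such arc contained in $I$,
$$\int|f_\omega-f|\,dy\ge\frac{c\rho\,y_-^a}\omega\ge cL^{-a-1/2}e^{\ell/2}\varepsilon>4\varepsilon$$
for large $L$. By (7), each of these arcs contains a point where $f_\omega-g_i$ has the sign of the cosine. There are thus at least $\omega(\ell-\log(32L^2))/\pi-3$ sign changes. Comparison with (9) gives
$$n_i\ge\frac{\ell(L-ai\ell)}{\pi^2}-CL\log L.$$
There are at most $\sqrt L$ indices $i$, and they count disjoint sets of components. Hence
$$n\ge\frac1{\pi^2}\int_0^{\theta L/a}(L-as)\,ds-CL^{3/2}\log L=\theta(2-\theta)\frac{L^2}{2\pi^2a}-CL^{3/2}\log L.\qquad∎$$

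*Proof of Theorem 3.6.* (1) Take $L=\pi\sqrt{2n}-C'\log^2n$. If $C'$ is large, the bound of Proposition 3.4 is at most $n$ for all large $n$. Enlarging the constant covers the remaining values of $n$.

(2) Fix $\eta\in(0,1)$. For $L=(1-\eta)\pi\sqrt{2a_0n}$ and large $n$, Proposition 3.4 gives $N^+\le n$ for all $a\ge a_0$ and $b>0$. The infimum is then at least $1-e^{-L}$.

Now fix a non-integer $a\in(a_0,(1+\eta)a_0)$, and take $L=(1+\eta)\pi\sqrt{2a_0n}$ and $b=e^{-L}$, so that $\theta=1$. For large $n$, Proposition 3.5 gives $N^+>n$, and hence $P_n(a,b)\le1-e^{-L}$. Since $\eta$ is arbitrary, (2) follows.

(3) Let $f_b$ be the density proportional to (2). Suppose that $g_b\ge pf_b$ along a sequence $b\to0$, where $p>0$ and each $g_b$ is a mixture (3) with $n$ components. Pass to a subsequence along which the weights converge, the means converge in $[0,\infty]$, and each shape is either constant or tends to infinity. Each component then converges weakly on $[0,\infty]$ to an Erlang distribution or to a point mass. The absolutely continuous part of the limit of $g_b$ therefore has a bounded density. But this limit dominates $p$ times the limit $\mathscr Ga(a,1)$ of $f_b$, whose density is unbounded when $a<1$. This is a contradiction. ∎
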